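# Exact Asymptotics of Two-Stage Disjunctive Testing When Active Items Are Few

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $E(n,p)$ be the minimum expected number of tests in two-stage pool testing of $n$ items, each active independently with probability $p$. Berger and Levenshtein determined its order of magnitude for a broad range of functions $p(n)$. We obtain exact constants in two of their ranges. For $p\sim c(\ln n)/n$ we find $\lim E(n,p)/(\ln n)^2$ for every $c>0$. For $p=n^{-1-\alpha+o(1)}$, $0<\alpha<1$, we prove that $E(n,p)/\log_2n$ has a limit, and we compute it for all $\alpha\ge0.4016\ldots$. This limit equals $1-\alpha$ precisely when $\alpha\ge\alpha_0=1-2/(5\log_2\phi)=0.4238\ldots$, where $\phi$ is the golden ratio. For $p\le n^{-1-\alpha}$ with fixed $\alpha>\alpha_0$ we determine $E(n,p)$ to within $o(1)$. This solves the open problem posed by Berger and Levenshtein and refutes the answer they expected.

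**Index Terms**—Constant-weight codes, cover-free families, disjunctive testing, large deviations, pool testing, two-stage algorithms.

## I. Introduction

A pool test reveals whether a chosen set of items contains an active item. A two-stage algorithm first performs a fixed collection of such tests, and then tests individually each item whose status is still in doubt. We consider noiseless tests and require that the active set always be identified correctly.

Knill [1] bounded the optimal expected cost $E(n,p)$ when $p$ is of order $1/n$. The main theorem of Berger and Levenshtein [2, Theorem 4] gives $E(n,p)$ up to constant factors in four ranges of $p$. In one of these, $p=n^{-\beta}$ with $0<\beta<1$, Mézard and Toninelli [3] proved that $E(n,p)\sim np\ln(1/p)/(\ln2)^2$ if $\beta<1/2$, and they narrowed the bounds for the other $\beta$. Their lower bound holds whenever $p\to0$. The survey [4] describes later work, including algorithms that are allowed to err.

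We study two ranges in which the cost is governed by rare outcomes having more active items than expected. There the constants of [2] remained apart, and the lower bound of [3] is not tight.

The problem leads to the probability that a random set is covered by $k$ independent copies of itself. Alon, Gilboa and Gueron [5] found its minimum for $k=1$. Hunter, Milojević, Sudakov and Tomon [6] found it for general $k$ up to a constant factor in the exponent. For random sets of constant weight, the exponent is known from work on superimposed codes [7], [8]; see also [5]. Our upper bounds use this classical ensemble. The main new ingredients are two lower bounds, Theorems 1 and 2, which hold for all distributions and show that the ensemble is asymptotically optimal wherever we compute the constant.

Section II fixes notation and describes the results. Sections III and IV contain the upper and lower bounds, which Section V combines into the main theorem.

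## II. Definitions and Main Results

Write $N_m=\{1,\dots,m\}$. A first stage with $m\ge1$ tests is a binary $m\times n$ matrix $A$, whose columns we regard as sets $B_1,\dots,B_n\subseteq N_m$. Each item belongs to the active set $X$ independently with probability $p$. The first stage reveals the syndrome $S=\bigcup_{i\in X}B_i$.

Items outside $\bar X=\{i:B_i\subseteq S\}$ are certainly inactive. An item of $\bar X$ is certainly active if the other columns indexed by $\bar X$ fail to cover $S$. The remaining $u(A,X)$ items are *unresolved*, so
$$|\bar X|-|X|\le u(A,X)\le|\bar X|. \tag{1}$$
We study $E(n,p)=\min_A\,(m+\mathbb E\,u(A,X))$.

For $p=n^{-1-\alpha+o(1)}$, $0<\alpha<1$, it was shown in [2] that
$$\max\Big\{1-\alpha,\ \tfrac12\Big\lfloor\tfrac1{2\alpha}\Big\rfloor\Big\}\log_2n\lesssim E(n,p)\lesssim\frac{\ln n}{\alpha}. \tag{2}$$
For $p=n^{-2+o(1)}$ with $n^2p\to\infty$, the bounds of [2] are
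$$2\log_2(n\sqrt p)\lesssim E(n,p)\lesssim2n\sqrt p. \tag{3}$$
Sharpening (3) was left open, with the expectation that the upper bound is tight for $n^{-2}\le p\le(\ln n/n)^2$. The following table shows special cases of our Theorem 3.

| $p$ | Earlier bounds [2], [3] | This paper |
|---|---|---|
| $n^{-2+o(1)}$, $n^2p\to\infty$ | (3) | $\log_2(n^2p)+\frac12\log_2\log_2(n^2p)+O(1)$ |
| $n^{-3/2}$ | $\frac12\log_2n$ and $2\ln n$ | $\frac12\log_2n+\frac12\log_2\log_2n+O(1)$ |
| $(\ln n)/n$ | $2.08(\ln n)^2$ and $7.39(\ln n)^2$ | $\sim\frac{e}{2(\ln2)^2}(\ln n)^2\approx2.83(\ln n)^2$ |

Let $\nu$ be a distribution on the subsets of $N_m$, and let $Y,Y_0,Y_1,\dots$ be independent with law $\nu$. Put $d(a)=\Pr(a\subseteq Y)$ for $a\subseteq N_m$, and
$$\tau_k(\nu)=\Pr(Y_0\subseteq Y_1\cup\dots\cup Y_k),\qquad \Pi(\nu,\kappa)=\sum_{k\ge0}e^{-\kappa}\frac{\kappa^k}{k!}\tau_k(\nu).$$
For products of distributions on disjoint ground sets we have
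$$\tau_k(\nu\times\nu')=\tau_k(\nu)\tau_k(\nu'). \tag{4}$$

**Lemma 1:** With $\kappa=-n\ln(1-p)$,
$$\Big|E(n,p)-\min_{m\ge1,\ \nu}\big(m+n\Pi(\nu,\kappa)\big)\Big|\le np.$$

*Proof:* Draw a Poisson($\kappa$) number of items uniformly with replacement. The set of items drawn has the law of $X$. Hence, if $\nu$ is the empirical distribution of the columns of $A$, then $\mathbb E|\bar X|=n\Pi(\nu,\kappa)$, and (1) gives the lower bound on $E(n,p)$.

Conversely, choose the columns independently from a given $\nu$. Given $X$, an inactive item lies in $\bar X$ with probability $\tau_{|X|}(\nu)$. Since $|X|$ is at most the number of draws and $\tau_k$ is nondecreasing in $k$, the mean of $|\bar X|$ is at most $np+n\Pi(\nu,\kappa)$. Some matrix does at least as well as this mean. ∎

We shall use two published inequalities, valid for every $\nu$:
$$\tau_1(\nu)\ge\binom m{\lfloor m/2\rfloor}^{-1}\quad(m\ge2),\qquad \tau_k(\nu)\ge2^{-m/k}\quad(k\ge1). \tag{5}$$
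The first is [5, Theorem 1.1]. The second follows by applying the bound $\tau_k\ge2^{-m/k-2}$, $m\ge k$, of [6, Lemma 1.11] to high powers of $\nu$.

## III. Upper Bounds to the Covering Probabilities

Let $\nu_{m,w}$ be uniform on the $w$-subsets of $N_m$. For $w\ge1$ it has $\tau_0=0$ and $\tau_1=1/\binom mw$. Both lemmas of this section are standard in substance, and we prove them in the form needed later.

**Lemma 2:** If $0<w<m$ and $s=w/m$, then $\tau_k(\nu_{m,w})\le4^{-w}(1-s)^{-kw}$ for all $k\ge0$.

*Proof:* Let $U=Y_1\cup\dots\cup Y_k$, $T\subseteq N_m$ and $j\notin T$. Conditioning on $j\notin U$ amounts to replacing $j$, in each $Y_i$ that contains it, by a random new element. This can only help to cover $T$. Therefore
$$\Pr(T\cup\{j\}\subseteq U)\le\Pr(T\subseteq U)\Pr(j\in U).$$
By induction $\tau_k\le(1-(1-s)^k)^w$. Now use $1-x\le1/(4x)$. ∎

For $k=2$ we need the precise exponent. Define the following functions of $b>0$:
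$$q=1+3b+b^2,\qquad s=\frac{b(2+b)}q,\qquad h=-s\log_2s-(1-s)\log_2(1-s),$$
$$g=3h-\log_2\big((1+b)q\big)+s\log_2\big(b^2(1+b)\big). \tag{6}$$

**Lemma 3:** If $m\to\infty$ and $w/m\to s(b)$, then $\tau_1(\nu_{m,w})=2^{-m(h+o(1))}$ and $\tau_2(\nu_{m,w})\le2^{-m(g+o(1))}$.

*Proof:* We have $\binom mw=2^{m(h+o(1))}$. The number of triples of $w$-sets with $Y_0\subseteq Y_1\cup Y_2$ is the coefficient of $(x_0x_1x_2)^w$ in
$$\big((1+x_0)(1+x_1)(1+x_2)-x_0\big)^m.$$
Taking $x_0=1+b$ and $x_1=x_2=b$ bounds this coefficient by $((1+b)q)^m(b^2(1+b))^{-w}$. Divide by $\binom mw^3$. ∎

We record some properties of these functions. Put
$$\xi=\log_2\frac{q^3}{(1+b)^5},\qquad \zeta=\log_2\frac{(1+b)^5}{b^2(2+b)^4}.$$
Since $1-s=(1+b)/q$, substitution and differentiation give
$$h+g=\xi+s\zeta,\qquad \zeta'=-\frac{(b^2+4)\log_2e}{b(1+b)(2+b)},\qquad \xi'+s\zeta'=0. \tag{7}$$
Thus $\zeta$ decreases, and it has a unique zero $b_1=0.4042\ldots$. The function $s$ increases, because $s/(1-s)=1+b-1/(1+b)$. At $b_0=1/\phi=(\sqrt5-1)/2$ we have
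$$s=\tfrac12,\qquad h=1,\qquad g=g_0:=2-\tfrac52\log_2\phi.$$

On $[b_1,b_0]$ the function $h$ increases, while $(h+g)'=s'\zeta\le0$. So $g/h$ decreases there, and
$$\alpha(b)=\frac{h-g}{2h-g} \tag{8}$$
increases continuously from $\alpha_1:=\alpha(b_1)=0.4016\ldots$ to
$$\alpha_0:=\alpha(b_0)=1-\frac2{5\log_2\phi}=0.4238\ldots.$$

## IV. Universal Bounds to the Covering Probabilities

Our first aim is to show that, for $b_1\le b\le b_0$, no distribution improves both exponents in Lemma 3.

**Lemma 4:** Suppose $\nu$ is supported on $w$-subsets of $N_m$ and gives each set probability at most $M$. Then $M\tau_2(\nu)\ge2^{-m\xi-w\zeta}$ for every $b>0$.

*Proof:* Let $f(a)=\Pr(Y_0\setminus Y_1=a)$, so that $\tau_2=\sum_af(a)d(a)$. Given $Y_0\supseteq a$, the number of $w$-sets $Y_1$ with $Y_0\setminus Y_1=a$ is $\binom{m-w}{|a|}\le(1+b)^{m-w}b^{-|a|}$. Hence
$$f(a)\le M\,d(a)(1+b)^{m-w}b^{-|a|}.$$
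Put $\theta=b/(1+b)$ and $\lambda=1+b/(1+b)^2=q/(1+b)^2$. By the Cauchy–Schwarz inequality,
$$M\tau_2\ge(1+b)^{w-m}\sum_af(a)^2b^{|a|}\ge(1+b)^{w-m}\lambda^{-m}\Big(\sum_af(a)\theta^{|a|}\Big)^2.$$
The last sum can itself be written as a sum of squares, so the same inequality applies again:
$$\begin{aligned}\sum_af(a)\theta^{|a|}&=\theta^w\,\mathbb E(1+1/b)^{|Y_0\cap Y_1|}=\theta^w\sum_ab^{-|a|}d(a)^2\\&\ge\theta^w\lambda^{-m}\Big(\sum_a(1+b)^{-|a|}d(a)\Big)^2=\theta^w\lambda^{-m}\Big(\frac{2+b}{1+b}\Big)^{2w}.\end{aligned}$$
Together these give
$$M\tau_2\ge\Big(\frac{(1+b)^5}{q^3}\Big)^m\Big(\frac{b^2(2+b)^4}{(1+b)^5}\Big)^w.\qquad∎$$

**Theorem 1:** Let $b_1\le b\le b_0$. Every distribution on the subsets of $N_m$ satisfies
$$\tau_1\ge2^{-mh}\qquad\text{or}\qquad\tau_1\tau_2\ge2^{-m(h+g)}.$$
For $b=b_1$ the second inequality always holds, with $h+g=\xi(b_1)=1.2969\ldots$.

*Proof:* Since $\sum_y\nu(y)^2\le\tau_1$, the sets $y$ with $\nu(y)\le2\tau_1$ have total probability at least $1/2$. Among them, those of some one size $w$ have total probability at least $1/(2m+2)$. Let $\nu'$ be $\nu$ conditioned on this family, and let $M$ be its largest atom. Then
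$$M\le4(m+1)\tau_1(\nu),\qquad\tau_2(\nu')\le8(m+1)^3\tau_2(\nu).$$

If $w\le sm$, then $M\ge1/\binom mw\ge2^{-mh}$, because $s\le1/2$. If $w\ge sm$ or $b=b_1$, then $w\zeta\le sm\zeta$, so Lemma 4 and (7) give $M\tau_2(\nu')\ge2^{-m(h+g)}$.

This proves the theorem up to factors polynomial in $m$. To remove them, apply this weaker statement to the powers $\nu^N$. One of the alternatives holds for infinitely many $N$, and for $b=b_1$ the second holds for all $N$. Use (4) and take $N$th roots. ∎

Next we consider a large Poisson number of covering sets. For $\Lambda>0$ put
$$\Psi(\Lambda)=\max_{\sigma\ge0}\big(2\sigma\ln2+1-e^{\sigma^2/\Lambda}\big).$$
This function is continuous and increases strictly from $0$ to $\infty$.

**Theorem 2:** Fix $\Lambda>0$. As $\kappa\to\infty$, uniformly over $m\le\Lambda\kappa^2$ and over distributions $\nu$ on the subsets of $N_m$,
$$-\ln\Pi(\nu,\kappa)\le(\Psi(\Lambda)+o(1))\kappa.$$

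The proof uses a change of measure, as is usual for large-deviation lower bounds. We speed up the arrival of sets that meet the uncovered part of $Y_0$, at rates fixed by a self-consistency condition. Harris's correlation inequality [9], on which the lower bound of [3] rests, is used only for the few elements left over.

We need the function
$$F(v)=\int_0^1\ln(1+v^2/r)\,dr=(1+v^2)\ln(1+v^2)-v^2\ln v^2.$$
It satisfies $F(v)=o(v)$ as $v\to\infty$, and
$$F(v)\le2v\ln2\qquad(v\ge0). \tag{9}$$
Indeed, $F(v)/v$ is invariant under $v\mapsto1/v$. With $x=v^2$, its derivative has the sign of $x\ln(1+1/x)-\ln(1+x)$. This expression vanishes at $x=1$ and has derivative $\ln(1+1/x)-2/(1+x)<0$ for $x\ge1$. So $F(v)/v$ is greatest at $v=1$.

*Proof of Theorem 2:* Fix $0<\varepsilon<1$. We cover $Y_0$ using three independent samples from $\nu$, whose sizes are Poisson with means $\varepsilon\kappa$, $\kappa$ and $\varepsilon\kappa$. All constants below, including those in $O(\cdot)$, depend only on $\Lambda$ and $\varepsilon$.

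*Step 1: The third sample and the constants.* Let $s_j=\Pr(j\in Y)$, discard the elements with $s_j=0$, and put $\varphi_j=-\ln(1-e^{-\varepsilon\kappa s_j})$. Increasing events in independent variables are positively correlated [9]. Thus the third sample covers any given set $R$ with probability at least $\exp(-\sum_{j\in R}\varphi_j)$.

Choose $0<\delta<1$ so that $-x\ln(1-e^{-\varepsilon x})\le\varepsilon/\Lambda$ for all positive $x\notin[\delta,1/\delta]$. Let $J=\{j:\delta\le\kappa s_j\le1/\delta\}$. Then
$$\mathbb E\sum_{j\in Y_0\setminus J}\varphi_j\le\varepsilon\kappa,\qquad \varphi_j\le D:=-\ln(1-e^{-\varepsilon\delta})\quad(j\in J). \tag{10}$$
Put $W=\Lambda/(\delta\varepsilon)$. Since $\mathbb E|Y_0\cap J|\le\Lambda\kappa/\delta$, the event $G=\{|Y_0\cap J|\le W\kappa\}$ has probability at least $1-\varepsilon$.

Now choose, in this order:

- $\gamma=\varepsilon/W$, $\ell_0=\lceil2W/\varepsilon\rceil$ and $\eta=\varepsilon/(DW)$;
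- $V>0$ with $F(V)+D\le2V\ln2$;
- an integer $I\ge1$ with $\sum_{i>I}(V^2W^2/\Lambda)^i/i!\le\varepsilon$;
- an integer $\ell_1\ge\ell_0$ with $\sum_{\ell>\ell_1}e^{-\gamma\ell}(1+\ell V^2/\eta)^I\le\varepsilon$.

*Step 2: The first sample removes large intersections.* Call a set $R$ *tame* if $\Pr(|Y\cap R|\ge\ell)<e^{-\gamma\ell}$ for every integer $\ell\ge\ell_0$.

Fix $Y_0$ satisfying $G$ and start with $R=Y_0\cap J$. While $R$ is not tame, take the least violating $\ell$, draw a set from $\nu$ conditioned to meet $R$ in at least $\ell$ elements, and delete that set from $R$. This ends with a random tame set $K\subseteq Y_0\cap J$ after at most $W\kappa/\ell_0\le\varepsilon\kappa/2$ draws.

The values of $\ell$ used in a run sum to at most $W\kappa$. Hence the conditioning multiplies the probability of any run by at most $e^{\gamma W\kappa}=e^{\varepsilon\kappa}$. For large $\kappa$, the first sample has at least $\varepsilon\kappa/2$ members with probability at least $1/2$.

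Let $\pi(Y_0)$ be the probability that the three samples cover $Y_0$. Let $\pi'(Y_0,K)$ be the probability that the last two cover $K\cup(Y_0\setminus J)$. We have shown that
$$\pi(Y_0)\ge\tfrac12e^{-\varepsilon\kappa}\,\mathbb E[\pi'(Y_0,K)\mid Y_0]. \tag{11}$$

*Step 3: A change of measure for the second sample.* Fix $Y_0$ and $K$. Give the members of the second sample independent uniform arrival times in $[0,1]$. Keep only their traces $T=Y\cap K$, and only those with $1\le|T|\le\ell_1$. These traces arrive in independent Poisson processes with rates $\rho(T)=\kappa\Pr(Y\cap K=T)$, and
$$\sum_{T\ni j}\rho(T)\le1/\delta\qquad(j\in K). \tag{12}$$
Call this law $\mathsf P$. Let $R_t$ be the part of $K$ not covered by the traces that have arrived by time $t$.

For $v\in[0,V]^K$, define a law $\mathsf Q$ under which $T$ arrives at rate
$$\rho(T)\prod_{j\in T\cap R_{t-}}z_j(t),\qquad\text{where}\quad z_j(t)=1+\frac{v_j^2}{\max\{r_j(t),\eta\}},\quad r_j(t)=\mathsf Q(j\in R_t).$$
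The forward equation for the distribution of $R_t$ is an ordinary differential equation on a finite-dimensional simplex. Its right side is Lipschitz in that distribution and in $v$. It therefore has a unique solution, continuous in $v$, and this solution determines the functions $z_j$ and the law $\mathsf Q$.

By Brouwer's theorem, the map
$$v\mapsto\big(\min\{V,\max\{0,\,v_j+r_j(1)-\eta\}\}\big)_{j\in K}$$
has a fixed point. We use such a $v$ from now on. Then $v_j<V$ implies $r_j(1)\le\eta$, and $v_j>0$ implies $r_j(1)\ge\eta$. Since $r_j$ is nonincreasing, the latter gives
$$(z_j(t)-1)\,r_j(t)=v_j^2\qquad(j\in K,\ 0\le t\le1). \tag{13}$$

For $a\subseteq K$ put $\omega_t(a)=\mathsf Q(a\subseteq R_t)\prod_{j\in a}(z_j(t)-1)$, and put $\omega_t(a)=0$ for all other $a$. The expected excess of the total arrival rate under $\mathsf Q$ over that under $\mathsf P$ is
$$\Gamma_t=\sum_T\rho(T)\sum_{\emptyset\ne a\subseteq T}\omega_t(a).$$

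The log-likelihood ratio of the two point processes is the sum, over arrivals, of the logarithms of the rate ratios, minus the integrated excess rate. An element $j$ contributes $\ln z_j(t)$ to the sum only at the moment it leaves $R_t$. So the relative entropy is
$$H(\mathsf Q\|\mathsf P)=\sum_{j\in K}\int_0^1\ln z_j(t)\,(-dr_j(t))-\int_0^1\Gamma_t\,dt\le\sum_{j\in K}F(v_j)-\int_0^1\Gamma_t\,dt.$$

By Step 1, $\pi'\ge\mathbb E_{\mathsf P}\exp(-D|R_1|-\sum_{j\in Y_0\setminus J}\varphi_j)$. Passing to $\mathsf Q$ and applying Jensen's inequality gives
$$-\ln\pi'\le H(\mathsf Q\|\mathsf P)+D\sum_{j\in K}r_j(1)+\sum_{j\in Y_0\setminus J}\varphi_j.$$
For every $j\in K$ we have $F(v_j)+Dr_j(1)\le2v_j\ln2+D\eta$. This follows from (9) if $v_j<V$, and from the choice of $V$ if $v_j=V$. As $D\eta|K|\le\varepsilon\kappa$, we obtain
$$-\ln\pi'\le2\ln2\sum_{j\in K}v_j-\int_0^1\Gamma_t\,dt+\varepsilon\kappa+\sum_{j\in Y_0\setminus J}\varphi_j. \tag{14}$$

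*Step 4: Most small subsets of $K$ survive almost independently.* With the functions $z_j$ now fixed, $R_t$ is a Markov chain under $\mathsf Q$. By (12), and since $|T|\le\ell_1$ and $z_j\le1+V^2/\eta$, the traces containing a given element arrive at total rate $O(1)$.

Couple two copies of this chain, started from different states, by letting each $T$ arrive in both at the smaller of its two rates. Common arrivals do not enlarge the symmetric difference $\Delta$ of the states. The two rates of $T$ differ only if $T$ meets $\Delta$. So unmatched arrivals occur at rate $O(|\Delta|)$, and each enlarges $\Delta$ by at most $\ell_1$. By Gronwall's inequality, $\mathbb E|\Delta|$ grows by at most a constant factor on $[0,1]$.

Let $Z=\sum_{j\in K}c_j\mathbf 1\{j\in R_t\}$, where $|c_j|\le1$. The coupling shows that the martingale $\mathbb E_{\mathsf Q}[Z\mid R_{t'}]$, $0\le t'\le t$, has jumps of size $O(1)$. They occur at rate $O(\kappa)$, so $\operatorname{Var}_{\mathsf Q}Z=O(\kappa)$. Taking the $c_j$ to be the signs of the covariances below, we get for every $a\subseteq K$
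$$\sum_{j\in K}\big|\operatorname{Cov}_{\mathsf Q}(\mathbf 1\{j\in R_t\},\mathbf 1\{a\subseteq R_t\})\big|=O(\sqrt\kappa).$$
Induction on $i\le I$, adding one element at a time, now gives
$$\sum_{a\subseteq K,\ |a|=i}\Big|\mathsf Q(a\subseteq R_t)-\prod_{j\in a}r_j(t)\Big|=O(\kappa^{i-1/2}).$$

By (13), the sum of $|\omega_t(a)-\prod_{j\in a}v_j^2|$ over the same sets is also $O(\kappa^{i-1/2})$. Using $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$ and the Cauchy–Schwarz inequality, we conclude that
$$\sum_{|a|=i}\sqrt{\omega_t(a)}=\sum_{a\subseteq K,\ |a|=i}\ \prod_{j\in a}v_j+O(\kappa^{i-1/4})=\frac1{i!}\Big(\sum_{j\in K}v_j\Big)^i+O(\kappa^{i-1/4}). \tag{15}$$

*Step 5: Averaging over $Y_0$.* Put $K=\emptyset$ when $G$ fails, and let $\mathbb E$ now denote the average over $Y_0$ and $K$. Define $\sigma\in[0,VW]$ by $\mathbb E\sum_{j\in K}v_j=\sigma\kappa$.

We have $\omega_t(a)\le(V^2/\eta)^{|a|}$. The tameness of $K$ and the choice of $\ell_1$ therefore bound the effect of the discarded traces:
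$$\Gamma_t/\kappa\ge\sum_{1\le|a|\le I}d(a)\,\omega_t(a)-\varepsilon.$$
Since $\omega_t(a)=0$ unless $a\subseteq Y_0$, and $Y_0$ has the same law as the covering sets, the Cauchy–Schwarz inequality gives $d(a)\,\mathbb E\omega_t(a)\ge(\mathbb E\sqrt{\omega_t(a)})^2$. There are at most $(\Lambda\kappa^2)^i/i!$ sets of size $i$ in $N_m$. Thus, by Cauchy–Schwarz again, (15) and Jensen's inequality,
$$\mathbb E\sum_{|a|=i}d(a)\omega_t(a)\ge\frac{i!}{(\Lambda\kappa^2)^i}\Big(\mathbb E\sum_{|a|=i}\sqrt{\omega_t(a)}\Big)^2\ge\frac{(\sigma^2/\Lambda)^i}{i!}-o(1).$$
Summing over $1\le i\le I$, we get, uniformly in $t$,
$$\mathbb E\,\Gamma_t\ge\kappa\big(e^{\sigma^2/\Lambda}-1-2\varepsilon-o(1)\big).$$

Combine this with (10), (11) and (14), applying Jensen's inequality in (11). The result is
$$\mathbb E[-\mathbf 1_G\ln\pi(Y_0)]\le\kappa\big(2\sigma\ln2+1-e^{\sigma^2/\Lambda}+5\varepsilon+o(1)\big)\le\kappa\big(\Psi(\Lambda)+5\varepsilon+o(1)\big).$$
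Since $\Pi(\nu,(1+2\varepsilon)\kappa)=\mathbb E\,\pi(Y_0)$, Jensen's inequality conditional on $G$ yields
$$-\ln\Pi(\nu,(1+2\varepsilon)\kappa)\le\frac{\Psi(\Lambda)+5\varepsilon+o(1)}{1-\varepsilon}\,\kappa.$$
Finally, replace $\kappa$ by $\kappa/(1+2\varepsilon)$ and $\Lambda$ by $(1+2\varepsilon)^2\Lambda$. As $\varepsilon$ is arbitrary and $\Psi$ is continuous, the theorem follows. ∎

## V. Exact Asymptotics of the Minimum Expected Number of Tests

We can now state the main result. The functions $h$, $g$, $\alpha(b)$ and the constants $b_0,b_1,\alpha_0,\alpha_1$ are those of Section III.

**Theorem 3:** Let $n\to\infty$.

**(a)** There is a convex nonincreasing function $C$ on $(0,1)$ such that
$$E(n,p)\sim C(\alpha)\log_2n\qquad\text{whenever }\frac{\ln(np)}{\ln n}\to-\alpha,\quad0<\alpha<1.$$
On $[\alpha_1,1)$ it is determined by
$$C(\alpha)=1-\alpha\quad(\alpha_0\le\alpha<1),\qquad C(\alpha(b))=\frac1{2h(b)-g(b)}\quad(b_1\le b\le b_0). \tag{16}$$
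For $\alpha<\alpha_0$ we have $C(\alpha)>1-\alpha$. For all $0<\alpha<1$,
$$\max\Big\{\frac{2-3\alpha}{\xi(b_1)},\ \max_{k=1,2,\dots}k(1-k\alpha)\Big\}\le C(\alpha)\le\frac1{2(1-4^{-\alpha})}. \tag{17}$$

**(b)** Fix $\alpha>\alpha_0$. Uniformly for $0<p\le n^{-1-\alpha}$,
$$E(n,p)=\min_{m\ge1}\Big(m+n^2p\binom m{\lfloor m/2\rfloor}^{-1}\Big)+o(1). \tag{18}$$
If also $n^2p\to\infty$, this equals $\log_2(n^2p)+\frac12\log_2\log_2(n^2p)+O(1)$.

**(c)** Fix $c>0$, and let $\mu$ be the unique root $x>c$ of $2x\ln(x/c)=x-c+1$. If $p\sim c(\ln n)/n$, then
$$E(n,p)\sim\frac{\mu^2\ln(\mu/c)}{(\ln2)^2}\,(\ln n)^2. \tag{19}$$

*Proof:* Throughout, $\kappa=-n\ln(1-p)=np(1+O(p))$.

**(a)** Call a triple $(m,\nu,L)$, with $L>0$ and $\nu$ a distribution on the subsets of $N_m$, *$\alpha$-admissible* if
$$\tau_k(\nu)\le2^{-L(1-k\alpha)}\qquad\text{for all }k\ge0.$$
Only the conditions with $k\alpha<1$ are restrictive. Define $C(\alpha)$ as the infimum of $m/L$ over such triples. It is clearly nonincreasing.

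By Lemma 2, $(m,\nu_{m,w},2w)$ is admissible whenever $0<w/m\le1-4^{-\alpha}$. This gives the upper bound in (17). The lower bounds follow from (5) and the last sentence of Theorem 1.

By (4), an $\alpha$-admissible triple $(m,\nu,L)$ and an $\alpha'$-admissible triple $(m',\nu',L')$ have a product $(m+m',\nu\times\nu',L+L')$ that is admissible for $(L\alpha+L'\alpha')/(L+L')$. Its ratio is the corresponding weighted mean of $m/L$ and $m'/L'$. By first taking powers of the two triples we obtain a dense set of weights. Together with monotonicity, this shows that $C$ is convex, hence continuous.

To identify the limit, take $\alpha'<\alpha$ and an $\alpha'$-admissible triple. Its $\lceil(\log_2n)/L\rceil$th power has $\tau_k\le n^{k\alpha'-1}$ for all $k$, so $n\Pi\le\exp(\kappa n^{\alpha'})=O(1)$. Lemma 1 gives $\limsup E(n,p)/\log_2n\le C(\alpha')$, and we let $\alpha'\uparrow\alpha$.

It follows that a minimizing pair $(m,\nu)$ in Lemma 1 has $n\Pi(\nu,\kappa)=O(\ln n)$. Hence $\tau_k(\nu)\le n^{k\alpha-1+o(1)}$ for each of the finitely many $k<1/\alpha$. For any fixed $0<\varepsilon<1$ and large $n$, the triple $(m,\nu,(1-\varepsilon)\log_2n)$ is therefore $\alpha$-admissible. So $m\ge(1-\varepsilon)C(\alpha)\log_2n$, and the limit is $C(\alpha)$.

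Now let $\alpha=\alpha(b)$ with $b_1\le b\le b_0$. Then $\alpha>1/3$, and
$$1-\alpha=\frac h{2h-g},\qquad1-2\alpha=\frac g{2h-g}.$$
By Lemma 3, there are admissible triples $(m,\nu_{m,w},L)$ with $L/m\to2h-g$. Conversely, for any admissible triple, each alternative of Theorem 1 forces $L/m\le2h-g$. This proves the second formula in (16).

If $\alpha\ge\alpha_0$, then $1-2\alpha\le g_0(1-\alpha)$. So Lemma 3 with $b=b_0$ gives $C(\alpha)\le1-\alpha$, and (17) gives equality. On $[\alpha_1,\alpha_0)$ we have $C(\alpha)=(1-\alpha)/h>1-\alpha$. Convexity extends this strict inequality to $\alpha<\alpha_1$.

**(b)** We may assume $\alpha<1$. Let $\Phi$ be the minimum in (18). Since $\binom m{\lfloor m/2\rfloor}=\Theta(2^m/\sqrt m)$, we have $\Phi=\log_2x+\frac12\log_2\log_2x+O(1)$ as $x=n^2p\to\infty$. As $\Phi$ increases with $x$, it follows that $\Phi\le(1-\alpha+o(1))\log_2n$ throughout the range.

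For $m\ge2$, (5) and the monotonicity of $\tau_k$ give
$$\Pi(\nu,\kappa)\ge(1-e^{-\kappa})\binom m{\lfloor m/2\rfloor}^{-1}.$$
This also holds for $m=1$ once $\kappa\le1$, since then $\Pi=1-ye^{-\kappa y}\ge1-e^{-\kappa}$, where $y=\nu(\{1\})$. Moreover $1-e^{-\kappa}\ge np(1-np)$. Lemma 1 now gives $E(n,p)\ge(1-np)\Phi-np=\Phi-o(1)$.

For the upper bound, let $m$ attain $\Phi$ and take $\nu=\nu_{m,\lceil m/2\rceil}$. Then
$$n\Pi(\nu,\kappa)\le n\kappa\tau_1+n\kappa^2\tau_2+n\kappa^3.$$
The first term is $\Phi-m+o(1)=O(\ln n)$. The third tends to zero because $\alpha>1/3$. By Lemma 3 and $m\le\Phi$, the ratio of the second term to the first is
$$\kappa\tau_2/\tau_1\le n^{-\alpha+(1-\alpha)(1-g_0)+o(1)}.$$
The exponent has a negative limit because $\alpha>\alpha_0$. Hence the second term also tends to zero, and Lemma 1 gives (18).

**(c)** Here $\kappa\sim c\ln n$. Define $\Lambda^*$ by $c\Psi(\Lambda^*)=1$. If $\Lambda<\Lambda^*$ and $m\le\Lambda\kappa^2$, then Theorem 2 gives $n\Pi\ge n^{1-c\Psi(\Lambda)-o(1)}$, which exceeds every power of $\ln n$.

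If $\Lambda>\Lambda^*$, take $m=\lfloor\Lambda\kappa^2\rfloor$ and $w=\lfloor\sigma\kappa\rfloor$, where $\sigma>0$ attains $\Psi(\Lambda)$. By Lemma 2,
$$\Pi(\nu_{m,w},\kappa)\le4^{-w}\exp\big(\kappa((1-w/m)^{-w}-1)\big)=e^{-(\Psi(\Lambda)+o(1))\kappa}=o(1/n).$$
Lemma 1 therefore gives $E(n,p)\sim c^2\Lambda^*(\ln n)^2$.

It remains to compute $\Lambda^*$. With $x=ce^{\sigma^2/\Lambda}$, the condition $c\Psi(\Lambda)\ge1$ says that $2c\ln2\sqrt{\Lambda\ln(x/c)}\ge x-c+1$ for some $x>c$. Thus
$$c^2\Lambda^*=\min_{x>c}\frac{(x-c+1)^2}{4(\ln2)^2\ln(x/c)}.$$
The function being minimized tends to infinity at both ends of its range, and its only stationary point is $x=\mu$. Its value there is the constant in (19). ∎

The constant in (19) is exactly $\log_2e$ times the lower constant in [2, (59)], for every $c$. Part (b) shows that the lower bound in (3) is tight throughout its range, so the upper bound there has the wrong order.

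The threshold $\alpha_0$ has a simple meaning. Above it, an asymptotically optimal first stage is designed for a single active item and uses columns of weight $m/2$. Below it, outcomes with two active items are frequent enough to raise the cost. As $\alpha$ falls from $\alpha_0$ to $\alpha_1$, the relative weight in our optimal construction falls from $1/2$ to $0.409\ldots$.

For $\alpha<\alpha_1$ we have proved that the limit $C(\alpha)$ exists, but we have not evaluated it. The upper bound in (17) improves that in (2) for every $\alpha$. As $\alpha\to0$, the ratio of the two sides of (17) tends to $\log_2e\approx1.44$, compared with $4\ln2\approx2.77$ in (2). Evaluating $C(\alpha)$ on $(0,\alpha_1)$ remains open.
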